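# A Sharp Test-Design Threshold for Learning Large Attribute Hierarchies in Cognitive Diagnosis Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Cognitive Diagnosis Models (CDMs) explain item responses by binary attributes linked through prerequisite relations. An exploratory analysis must determine the number of attributes, their hierarchy, the $Q$-matrix and the item-level models. Existing methods for this joint problem first recover the latent classes, whose number can be exponential in the number of attributes. This paper determines when that step can be avoided. Suppose that each attribute is targeted by $r$ items which together involve at most $d\ge2$ of its prerequisites. For sparse $Q$-matrices, we prove that polynomially many subjects suffice for all such models if and only if $r\ge2^d$. When this holds, a polynomial-time algorithm recovers all four structures exactly. Its sample size is logarithmic in the number of items, and polynomial in the reciprocals of the smallest item effect and the smallest low-order attribute probability. The depth of the hierarchy is unrestricted, and attributes with prerequisites need no single-attribute items. For generic item parameters the corresponding threshold is $r\ge d+1$. We also construct identifiable models with $K$ attributes in which deciding one prerequisite relation takes $\exp(K^{1-\epsilon})$ subjects, even when the $Q$-matrix and item parameters are known.

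## 1 Introduction

Cognitive Diagnosis Models (CDMs) describe a subject by a profile of mastered and unmastered attributes. A binary $Q$-matrix records which attributes each item requires, and an item-level model specifies how they determine the response probability. Common choices are the conjunctive DINA model, the disjunctive DINO model and the saturated GDINA model (de la Torre, 2011). In education, some attributes are prerequisites of others. Such a hierarchy excludes certain profiles and suggests an order of instruction (Leighton et al., 2004; Templin and Bradshaw, 2014).

Expert specifications of these structures may be wrong or unavailable. Ma, Ouyang and Xu (2023) therefore posed the problem of learning the number of attributes $K$, the hierarchy, the $Q$-matrix and the item models together. Their method fits a penalized latent class model and reads the structures from a partial order on the selected classes. They proved consistency for a fixed model. A branching hierarchy on a few hundred attributes, however, can permit far more profiles than there are subjects, so most classes never occur in the sample. Moreover, an item on an advanced skill usually involves its prerequisites, which makes it difficult to study the attributes one at a time.

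Several lines of work address parts of this problem. Gu and Xu (2019, 2023a) give identifiability conditions under hierarchies, and Wang and Lu (2021) compare exploratory estimators. Lee and Gu (2025) establish identifiability for triangular designs without single-attribute items, assuming that all $2^K$ profiles occur. Lin and Xu (2026) do so for Boolean factor models without such items. Identifiability alone does not bound the sample size. The joint likelihood theory of Gu and Xu (2023b) allows large $K$, but concerns tests long enough to classify individual subjects. The guarantees of Gordon et al. (2024) for mixtures of product distributions are exponential in the number of classes. Halpern et al. (2015) avoid enumerating classes by assuming that a single-attribute item, with estimable error rates, is supplied for every attribute.

In this paper we study the joint problem with a bounded number of items targeting each attribute. We establish three results.

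1. **Efficient recovery.** Under a condition on the few items that target each attribute, a polynomial-time algorithm recovers all four structures. It is not told which items these are. For tree hierarchies with exponentially many profiles, a number of subjects polylogarithmic in $K$ can suffice (Theorem 1).
2. **Identifiable models that cannot be learned efficiently.** For any fixed number of items per attribute and any $\epsilon>0$, some hierarchies of bounded degree require $\exp(K^{1-\epsilon})$ subjects (Theorem 2).
3. **An exact threshold.** If the items targeting an attribute involve $d\ge2$ prerequisites, then $2^d$ such items guarantee polynomial learnability, and $2^d-1$ do not (Theorem 3).

Section 2 introduces the model. Section 3 motivates the method and states the results, and Section 4 gives the algorithms. Section 5 discusses limitations. The proofs are in the Supplementary Material that follows the references.

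## 2 Model Setup

We write $[K]=\{1,\dots,K\}$. A profile $\alpha\in\{0,1\}^K$ is identified with its set of mastered attributes.

### 2.1 Hierarchical Cognitive Diagnosis Models

A hierarchy $\mathcal E$ is a strict partial order on $[K]$, where $k\to l$ means that $k$ is a direct or indirect prerequisite of $l$. The permissible profiles are
$$\mathcal A=\{\alpha:\ l\in\alpha\text{ and }k\to l\text{ imply }k\in\alpha\}.$$
This family is closed under unions and intersections. Let ${\downarrow}S$ be the smallest permissible profile containing $S$.

Each of $N$ independent subjects has a profile drawn from a distribution $\pi$ on $\mathcal A$. Given $\alpha$, the responses $R_1,\dots,R_J$ are independent Bernoulli variables with means $\theta_j(\alpha)$. The function $\theta_j:\mathcal A\to[0,1]$ is the item-level model. Put
$$\theta_j^+=\max_{\alpha\in\mathcal A}\theta_j(\alpha),\qquad \Gamma_j(\alpha)=\mathbb I\{\theta_j(\alpha)=\theta_j^+\}.$$

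Different $Q$-matrices can be equivalent under a hierarchy, so we use the sparsest one. Its $j$th row is the indicator of
$$\mathcal K_j=\{k:\ \theta_j(\alpha)\ne\theta_j(\alpha\setminus\{k\})\text{ for some }\alpha\text{ with }\alpha,\ \alpha\setminus\{k\}\in\mathcal A\}.$$
Every set of attributes that determines $\theta_j$ contains $\mathcal K_j$. Conversely, $\mathcal K_j$ determines $\theta_j$. Indeed, two profiles that agree on $\mathcal K_j$ can each be reduced to their intersection, within $\mathcal A$, by deleting attributes outside $\mathcal K_j$ one at a time.

Fix an integer $s\ge1$ and numbers $\delta,\gamma\in(0,1]$.

**Assumption 1 (items).** For every $j$, we have $|\mathcal K_j|\le s$, the indicator $\Gamma_j$ is nondecreasing, and distinct values of $\theta_j$ differ by at least $\delta$.

**Assumption 2 (proportions).** Let $m=s(s+2)$. For every $\beta\in\mathcal A$ and every $S\subseteq[K]$ with $|S|\le m$, we have $\mathbb P(\alpha\cap S=\beta\cap S)\ge\gamma$.

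Assumption 1 allows an unknown mixture of DINA, DINO, additive and monotone GDINA items. Assumption 2 concerns only low-order margins. It imposes no parametric form on $\pi$, and individual profiles may have zero or exponentially small probability.

**Example 1.** A linear hierarchy with equally likely profiles has $\gamma=1/(K+1)$. The trees of Section S3 have $|\mathcal A|\ge2^{K/2}$ and carry distributions with $1/\gamma=O((\log K)^m)$.

### 2.2 Anchor Items

**Definition 1.** Item $j$ is an *anchor* of attribute $k$ if $\Gamma_j(\alpha)=\alpha_k$ on $\mathcal A$ and $\mathcal K_j\subseteq{\downarrow}\{k\}$. It is *pure* if $\mathcal K_j=\{k\}$. A set $I_k$ of anchors of $k$ is an *anchor set*, and its *parents* are
$$P_k=\bigcup_{j\in I_k}\mathcal K_j\setminus\{k\}.$$

An anchor thus targets $k$, but subjects who lack $k$ may still benefit from its prerequisites. This is broader than the usual meaning of the word, which requires purity. Attribute $k$ may have any number of prerequisites outside $P_k$.

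If $k\in\alpha$, the vector $(\theta_j(\alpha))_{j\in I_k}$ equals $\boldsymbol\theta^+=(\theta_j^+)_{j\in I_k}$. If $k\notin\alpha$, it depends only on the *state* $\sigma=P_k\setminus\alpha$, and we denote it by $\boldsymbol\theta^\sigma$. We consider only states attained in $\mathcal A$. The state $\varnothing$ is always attained, at ${\downarrow}\{k\}\setminus\{k\}$.

**Example 2.** Suppose that $1\to3$ and $2\to3$, and let $\theta_j(\alpha)=0.2+0.1\alpha_1+0.2\alpha_2+0.4\alpha_3$. This item is an anchor of attribute 3 with two parents. Its four states have response probabilities $0.5$, $0.4$, $0.3$ and $0.2$.

Let $\mathcal M(r,d)$ be the class of models that satisfy Assumptions 1 and 2 and in which every attribute has an anchor set with $r$ items and at most $d$ parents.

## 3 Self-Correcting Estimation Method

### 3.1 Motivation and Proposed Method

For a multilinear polynomial $p$ in $x_1,\dots,x_J$, let $\|p\|$ be the sum of the absolute values of its coefficients. Local independence gives
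$$p\langle\alpha\rangle:=\mathbb E[p(R)\mid\alpha]=p(\theta_1(\alpha),\dots,\theta_J(\alpha)).$$
If $p\langle\alpha\rangle=\alpha_k$, then weighting subjects by $p(R)$ restricts all moments of the other items to the masters of $k$. Among subjects who master all parents of a new attribute, its anchors behave like pure items. This suggests learning the attributes in prerequisite order.

The difficulty is that the weights depend on estimated parameters. If each step multiplies the current error by a constant, the sample size grows exponentially with the depth. We therefore construct weights whose conditional mean outside the intended subpopulation is *quadratic* in the current error. They are built from two polynomials per attribute.

**Assumption 3 (anchors).** Every attribute $k$ has an anchor set with $3\le|I_k|\le r$ and $|P_k|\le s$. There are multilinear polynomials $f_k,g_k$ in the items of $I_k$, of norm at most $\kappa$, such that
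$$
\begin{aligned}
&f_k(\boldsymbol\theta^+)=1, && f_k(\boldsymbol\theta^\sigma)=0\ \text{ for all }\sigma,\\
&g_k(\boldsymbol\theta^+)=1, && g_k(\boldsymbol\theta^\sigma)=0\ \text{ for }|\sigma|\le1,\qquad \nabla g_k(\boldsymbol\theta^\varnothing)=0 .
\end{aligned}\tag{1}
$$

Consider the product $g_k\prod_{l\in P_k}f_l$ at a profile that lacks $k$. If no parent is missing, $g_k$ has a double zero. If one parent $l$ is missing, both $g_k$ and $f_l$ vanish. If several are missing, at least two of the $f_l$ vanish. In every case, parameter errors of size $\varepsilon$ change the product by $O(\varepsilon^2)$. Consequently the errors do not accumulate along the hierarchy.

**Remark 1.** Products of shifted responses that vanish on selected classes are used by Xu (2017) and Gordon et al. (2024). Sequential moment methods were developed for noisy-or networks with independent latent variables by Halpern and Sontag (2013) and Jernite et al. (2013). Second-order insensitivity to nuisance parameters is the idea of Neyman orthogonality (Chernozhukov et al., 2018). Here the hierarchy supplies that insensitivity, by combining the anchors of two consecutive generations.

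### 3.2 Theoretical Properties

The algorithms of Section 4 take the data, the bounds $r,s,\delta,\gamma,\kappa$ and an accuracy $\varepsilon$ as inputs.

**Theorem 1 (exact recovery).** *Suppose that Assumptions 1–3 hold, and put $B=2\kappa/(\delta\gamma)$. There is a constant $C$, depending only on $r$ and $s$, with the following property. If $\varepsilon,\zeta\in(0,1)$ and*
$$N\ge B^{C}\varepsilon^{-2}\log(J/\zeta),$$
*then with probability at least $1-\zeta$, Algorithms 1 and 2 return, up to a relabeling of the attributes:*

1. *the number of attributes $K$, the hierarchy $\mathcal E$ and the $Q$-matrix;*
2. *item models with $\max_{j,\alpha}|\hat\theta_j(\alpha)-\theta_j(\alpha)|\le\varepsilon$;*
3. *for each item, the exact pattern of equalities among its parameters.*

*They use at most $N(BJ/\varepsilon)^C$ arithmetic operations.*

Neither $|\mathcal A|$ nor the smallest class proportion appears in these bounds, and the depth matters only through $\gamma$. The next result gives designs that satisfy Assumption 3.

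**Proposition 1.** *Under Assumption 1, consider an anchor set with $n\ge3$ items and $d$ parents. Polynomials satisfying (1) exist in each of the following cases:*

- *(a) $n\ge2^d$, with $\kappa=(2/\delta)^n$;*
- *(b) $n\ge d+1$ and the parameters $(\boldsymbol\theta^+,(\boldsymbol\theta^\sigma)_\sigma)$ lie outside a Lebesgue null set, with some finite $\kappa$;*
- *(c) one of the items is pure, with $\kappa=4/\delta^2$.*

**Remark 2.** Case (c) covers the strict identifiability conditions used by Ma et al. (2023, Theorem 1), in the setting $\Gamma_j(\alpha)=\mathbb I\{\alpha\succeq q_j\}$ of Gu and Xu (2019). Their first two conditions require three items that separate ${\downarrow}\{k\}$ from ${\downarrow}\{k\}\setminus\{k\}$, and such items are anchors of $k$. If $k$ has prerequisites, their third condition requires an item that separates $\{k\}$ from $\varnothing$, and this item is pure. Hence, when the rows $q_j$ have at most $s$ nonzero entries, Assumption 3 holds with $r=3$ and with $2s$ in place of $s$.

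We now show what happens with fewer anchors. A rule *distinguishes* two models if it selects the true one with probability at least $2/3$ under each.

**Theorem 2 (lower bounds).** *Fix $r\ge1$, $d\ge2$ and $s\ge d+1$. In each case below and for every $H\ge1$, there are two pairs of models in $\mathcal M(r,d)$ with monotone items and*
$$K\le2d^H,\qquad J\le2rd^H,\qquad \gamma=\tfrac18\,(e(H+1))^{-m}.$$
*The models of the first pair have different numbers of attributes. Those of the second pair share their attributes, $Q$-matrix and item models, and their hierarchies differ in one relation. Distinguishing either pair requires the following sample sizes.*

- *(a) If $r<2^d$, then $N\ge(\delta_0/\delta)^H$. Here $\delta_0>0$ depends only on $d$, any $\delta\le\delta_0$ may be chosen, and all items are additive.*
- *(b) If $r\le d$, then $N\ge L^H$ for any prescribed $L>1$. The attributes with prerequisites share one set of anchor parameters, which may be any point of a nonempty open set independent of $H$.*
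- *(c) If $d=rt$ for an integer $t\ge2$, then $\log_2N\ge(K/2)^{\log t/\log(rt)}$. Here $\delta$ depends only on $r$ and $t$, and each item requires at most $t+1$ attributes.*

In (c), the exponent tends to one as $t$ grows. It already exceeds $0.38$ with three anchors per attribute and three attributes per item.

**Remark 3.** For $r\ge3$ the models of Theorem 2 are identifiable as unrestricted latent class models. To see this, choose one anchor $j_k$ of each attribute $k$. For $\beta\in\mathcal A$, the polynomial $\prod_{k\in\beta}(x_{j_k}-\theta_{j_k}^\varnothing)$ is nonzero at $\alpha$ exactly when $\alpha\supseteq\beta$, since a minimal element of $\beta\setminus\alpha$ gives a zero factor. The class-conditional laws are therefore linearly independent on each of three disjoint item blocks. All class proportions in the construction are positive. By the theorem of Kruskal (1977), such a mixture has no other representation with at most $|\mathcal A|$ classes.

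Let $N^*(J,\delta,\gamma)$ be the least sample size at which some estimator, of any computational cost, recovers $K$ and $\mathcal E$ with probability at least $2/3$ in every $J$-item model of $\mathcal M(r,d)$.

**Theorem 3 (sharp threshold).** *Fix $r\ge1$, $d\ge2$ and $s\ge d+1$. Then $N^*$ is bounded by a polynomial in $J$, $1/\delta$ and $1/\gamma$ if and only if $r\ge2^d$. In that case*
$$N^*\le\big(2/(\delta\gamma)\big)^{C}\log J$$
*for a constant $C=C(r,s)$, and a polynomial-time estimator attains this bound.*

One additional item per attribute thus takes the worst case from superpolynomial to logarithmic in the test length. Proposition 1(b) and Theorem 2(b) give a parallel threshold for generic parameters, when these are shared across a tree. With $d+1$ anchors, almost every parameter value permits learning from polylogarithmically many subjects. With $d$ anchors, any given power of $K$ is insufficient on an open set of values.

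A transition between logarithmic and polynomial sample sizes is also known in phylogenetics (Mossel, 2004). There the internal variables have no measurements of their own, and the transition is governed by the noise level.

## 4 Learning Algorithms

Let $\lambda=B^{-C_0}$, where $C_0=C_0(r,s)$ is a sufficiently large constant. Replace $\varepsilon$ by $\min(\varepsilon,\lambda^2)$ and put $\eta=\lambda^2\varepsilon$, so that $\varepsilon^2\le\eta$. Let $\mathcal G$ be the set of multiples of $\eta$ in $[0,1]$. Write $\hat{\mathbb E}p$ for the sample mean of $p(R)$.

### 4.1 Sequential Moment Algorithm

The first algorithm builds a list of *nodes*, each representing a binary function of the profile. A node $v$ has an item set $I_v$, a set $P_v$ of earlier nodes called its parents, estimates $\hat{\boldsymbol\theta}{}^+$ and $\hat{\boldsymbol\theta}{}^\sigma$, and multilinear polynomials $\hat f_v,\hat g_v$ in its items. The item sets are disjoint. An item that belongs to no node is *unused*.

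A *pattern* $T$ assigns the value 1 to a set $T^1$ of nodes and the value 0 to a disjoint set $T^0$. Let $T^*$ consist of the parents of nodes in $T^1$ that are not themselves in $T^1$. If $T^*$ meets $T^0$, set $w_T=0$. Otherwise set
$$w_T=\prod_{v\in T^1}\hat g_v\ \prod_{v\in T^*}\hat f_v\ \prod_{v\in T^0}y_v,\qquad y_v=(\hat\theta_i^+-x_i)(\hat\theta_j^+-x_j),\tag{2}$$
where $i,j$ are two fixed items of $I_v$.

For a multilinear polynomial $p$ in one or two unused items, define
$$\Delta_T(p)=\max_z\big|\hat{\mathbb E}[w_T\,p\,z]\big|.$$
The maximum is over multilinear monomials $z$ of degree at most $4rs$ that avoid the items of $p$ and of the nodes in $T^1\cup T^*\cup T^0$. We use three tests.

- A pattern on at most $s+1$ nodes is **possible** if $\hat{\mathbb E}w_T\ge\lambda$.
- On a possible pattern with at most $s$ nodes, an unused item $a$ is **constant** if $\Delta_T(x_a-u)\le\lambda\varepsilon$ for some $u\in\mathcal G$. Its estimated value is $u$.
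- On such a pattern, distinct unused items $a,b$ are **paired** if $a$ is not constant and there are $u_0,u_1,u_0',u_1'\in\mathcal G$, with $u_1-u_0\ge\delta/2$ and $u_1'-u_0'\ge\delta/2$, such that
$$\Delta_T\big((x_a-u_0)(x_b-u_1')\big)\le\lambda\varepsilon,\qquad \Delta_T\big((x_a-u_1)(x_b-u_0')\big)\le\lambda\varepsilon .$$
The estimated lower values are $(u_0,u_0')$, and the estimated upper values are $(u_1,u_1')$.

> **Algorithm 1: Construct the nodes.**
>
> Start with no nodes. Search all sets $P$ of at most $s$ nodes and all sets $I$ of between 3 and $r$ unused items for a choice satisfying the following conditions.
>
> (i) On the all-one pattern on $P$, every two items of $I$ are paired. Call their estimated upper and lower values $\hat{\boldsymbol\theta}{}^+$ and $\hat{\boldsymbol\theta}{}^\varnothing$.
>
> (ii) On every other possible pattern on $P$, with zero set $\sigma$, each $j\in I$ is constant with estimated value $\hat\theta_j^\sigma\le\hat\theta_j^+-\delta/2$.
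>
> (iii) There are $\hat f,\hat g$ of norm at most $\kappa$ that satisfy each scalar equation of (1), at the estimated parameters, to within $r\kappa\varepsilon$. In addition, $|\hat g(\hat{\boldsymbol\theta}{}^\varnothing)|\le r^2\kappa\varepsilon^2$.
>
> Add the resulting node and repeat. Stop when no such choice exists.

Condition (iii) is a linear feasibility problem of bounded size.

### 4.2 Recovering the Hierarchy and $Q$-matrix

A node need not be an attribute. For example, three DINO items on the same two attributes may produce a node for their disjunction. The second algorithm removes such nodes. It uses the fact that an attribute is never a monotone function of other monotone binary features.

> **Algorithm 2: Recover the latent structures.**
>
> **Step 1.** Call two nodes equivalent if no possible pattern on the pair gives them different values. Choose one representative of each class.
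>
> **Step 2.** A representative $v$ is *redundant* if, for some set $W$ of at most $s$ other representatives, the value of $v$ is a nondecreasing function of the values on $W$ across the possible patterns on $W\cup\{v\}$. Output the nonredundant representatives as the attributes.
>
> **Step 3.** For distinct attributes, declare $k\to l$ if the pattern $(k=0,\ l=1)$ is not possible.
>
> **Step 4.** For each unused item, find at most $s$ attributes on all of whose possible patterns it is constant, and record its values. For each node, use the possibility test to express its value as a function of at most $s$ attributes. Substitute these functions into the stored estimates to obtain $\hat\theta_j$ for the used items.
>
> **Step 5.** Declare two parameters of an item equal if their estimates differ by less than $\delta/2$. The smallest set of attributes that determines the resulting levels gives its row of $Q$.

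## 5 Discussion

We have shown that the number of attributes, the hierarchy, the $Q$-matrix and the item models can be learned together without recovering the latent classes. The results yield a local rule for test design. If the items targeting an attribute involve $d$ of its prerequisites, then $\max(3,2^d)$ of them always suffice, and $\max(3,d+1)$ suffice generically. Three suffice if one is pure.

The results also bear on testing hierarchies, a question raised by Ma et al. (2023) and studied by Ma and Xu (2021). Theorem 2(c) shows that a prerequisite relation can be identifiable while no test detects it from polynomially many subjects. The choice of test statistic cannot remove this obstacle, but a change of test design can.

Three limitations remain. First, the thresholds concern classes of models, and a particular test with fewer anchors may still be easy to learn. Second, the algorithm needs bounds on $r,s,\delta,\gamma$ and $\kappa$. Third, its polynomial exponents grow with $r$ and $s$ and have not been optimized, and we have not evaluated it numerically. Combining the weights (2) with local likelihood fitting is a natural route to a practical procedure.

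## References

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21.

de la Torre, J. (2011). The generalized DINA model framework. *Psychometrika*, 76.

Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L. J. (2024). Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *Conference on Learning Theory*. arXiv:2309.13993.

Gu, Y. and Xu, G. (2019). Learning attribute patterns in high-dimensional structured latent attribute models. *Journal of Machine Learning Research*, 20. arXiv:1904.04378.

Gu, Y. and Xu, G. (2023a). Identifiability of hierarchical latent attribute models. *Statistica Sinica*, 33. arXiv:1906.07869.

Gu, Y. and Xu, G. (2023b). A joint MLE approach to large-scale structured latent attribute analysis. *Journal of the American Statistical Association*, 118.

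Halpern, Y., Horng, S., and Sontag, D. (2015). Anchored discrete factor analysis. arXiv:1511.03299.

Halpern, Y. and Sontag, D. (2013). Unsupervised learning of noisy-or Bayesian networks. arXiv:1309.6834.

Jernite, Y., Halpern, Y., and Sontag, D. (2013). Discovering hidden variables in noisy-or networks using quartet tests. *Advances in Neural Information Processing Systems*, 26.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18.

Lee, S. and Gu, Y. (2025). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Leighton, J. P., Gierl, M. J., and Hunka, S. M. (2004). The attribute hierarchy method for cognitive assessment. *Journal of Educational Measurement*, 41.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

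Ma, C., Ouyang, J., and Xu, G. (2023). Learning latent and hierarchical structures in cognitive diagnosis models. *Psychometrika*, 88. arXiv:2104.02143.

Ma, C. and Xu, G. (2021). Hypothesis testing for hierarchical structures in cognitive diagnosis models. arXiv:2106.03218.

Mossel, E. (2004). Phase transitions in phylogeny. *Transactions of the American Mathematical Society*, 356.

Teicher, H. (1961). Identifiability of mixtures. *Annals of Mathematical Statistics*, 32.

Templin, J. and Bradshaw, L. (2014). Hierarchical diagnostic classification models. *Psychometrika*, 79.

Wang, C. and Lu, J. (2021). Learning attribute hierarchies from data: two exploratory approaches. *Journal of Educational and Behavioral Statistics*, 46.

Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *Annals of Statistics*, 45.

# Supplementary Material

## S1 Proof for Theorem 1

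Write $x\lesssim y$ if $x\le B^cy$ for a constant $c$ that depends only on $r$ and $s$, and not on $C_0$. Only finitely many such constants occur. Since $B\ge2$, we can choose $C_0$ so large that $x\lesssim\lambda y$ implies $x<y$ in each use below. We can also ensure $\varepsilon<\delta/4$.

Every polynomial averaged by the algorithms has degree at most $n_0=r(s+1)^2+4rs+2$. By Hoeffding's inequality and a union bound, if
$$N\ge(2\eta^2)^{-1}\log\big(2(J+1)^{n_0}/\zeta\big),$$
then with probability at least $1-\zeta$ all moments of degree at most $n_0$ have error at most $\eta$. The hypothesis of Theorem 1 implies this condition for large $C$. On this event,
$$|\hat{\mathbb E}p-\mathbb Ep(R)|\le\eta\|p\|\tag{3}$$
for every multilinear $p$ of degree at most $n_0$, including data-dependent ones. The rest of the proof is deterministic.

Call a node $v$ *valid* if it has two properties.

- **(V1)** All $j\in I_v$ have the same indicator $\Gamma_j$, denoted by $\varphi_v$. Moreover, $\varphi_v\le\varphi_{v'}$ for every $v'\in P_v$.
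- **(V2)** When $\varphi_v(\alpha)=0$, the vector $(\theta_j(\alpha))_{j\in I_v}$ is a function $\boldsymbol\theta^\sigma$ of the state $\sigma=\{v'\in P_v:\varphi_{v'}(\alpha)=0\}$. The stored states are exactly those attained, and all stored estimates have error at most $\varepsilon$.

For a valid node, $\varphi_v$ is nondecreasing and depends on at most $s$ attributes. Let $[T]$ be the set of $\alpha\in\mathcal A$ at which the functions $\varphi_v$ take the values specified by $T$. Lemmas 1–3 assume that all current nodes are valid.

**Lemma 1.** *If $T$ has at most $s+1$ nodes, then $\|w_T\|\lesssim1$. Moreover, $w_T\langle\alpha\rangle\gtrsim1$ for $\alpha\in[T]$, and $|w_T\langle\alpha\rangle|\lesssim\varepsilon^2$ for $\alpha\in\mathcal A\setminus[T]$.*

*Proof.* If $T^*$ meets $T^0$, then $[T]$ is empty by (V1), and $w_T=0$. Otherwise (2) has at most $(s+1)^2$ factors, on disjoint item sets, each of norm at most $\max(\kappa,4)$. This bounds $\|w_T\|$.

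On the unit cube, the first and second partial derivatives of a multilinear polynomial are bounded by its norm. Condition (iii), (V2) and Taylor's formula therefore show that $\hat f_v,\hat g_v$ satisfy (1) at the true parameters to within $2r\kappa\varepsilon$, and that
$$|\hat g_v(\boldsymbol\theta^\varnothing)|\le3r^2\kappa\varepsilon^2 .$$
Also, $|y_v\langle\alpha\rangle|\le\varepsilon^2$ if $\varphi_v(\alpha)=1$, and $y_v\langle\alpha\rangle\ge\delta^2/4$ otherwise.

If $\alpha\in[T]$, then $\varphi_v(\alpha)=1$ on $T^1\cup T^*$ by (V1). Every factor of (2) is then at least $\delta^2/4$.

Now let $\alpha\notin[T]$. If $\varphi_v(\alpha)=1$ for some $v\in T^0$, the factor $y_v$ gives the required bound. Otherwise let $v$ be the earliest node of $T^1$ with $\varphi_v(\alpha)=0$, and let $\sigma$ be its state. Parents precede their children, so $\sigma\subseteq T^*$. Each $v'\in\sigma$ contributes a factor with $|\hat f_{v'}\langle\alpha\rangle|\lesssim\varepsilon$. The factor $|\hat g_v\langle\alpha\rangle|$ is $\lesssim\varepsilon^2$ if $\sigma=\varnothing$, and $\lesssim\varepsilon$ if $|\sigma|=1$. In every case the product is $\lesssim\varepsilon^2$. ∎

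The next lemma allows items to be tested even when they depend on attributes that have not yet been discovered.

**Lemma 2.** *Let $T$ have at most $s$ nodes, with $[T]\ne\varnothing$. Let $p$ be multilinear in one or two unused items, with $\|p\|\le4$, and put $\rho=\max_{\alpha\in[T]}|p\langle\alpha\rangle|$. Then*
$$\Delta_T(p)\lesssim\rho+\eta\qquad\text{and}\qquad\rho\lesssim\Delta_T(p)+\eta .$$

*Proof.* The polynomials $w_T,p,z$ use disjoint items, so their conditional means multiply. The first bound follows from Lemma 1, (3) and $\varepsilon^2\le\eta$.

For the second, let $a,b$ be the items of $p$, with $b=a$ if there is only one. Let $\beta\in[T]$ attain $\rho$, and put $S=\mathcal K_a\cup\mathcal K_b$. We use the true anchor sets of Assumption 3 to build a polynomial that selects the profiles agreeing with $\beta$ on $S$.

Call an attribute $k$ *fixed* if $\varphi_v=\alpha_k$ for some $v\in T^1\cup T^*\cup T^0$. A fixed attribute is constant on $[T]$. If $k$ is not fixed, then by (V1) no item of $I_k$ belongs to one of these nodes. Call $k$ *hit* if $I_k$ contains $a$ or $b$. An item anchors at most one attribute, so at most two attributes are hit.

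Let $U$ be the smallest set that contains $S\cap\beta$ and contains $P_k$ for each of its hit members $k$. Then
$$U\subseteq{\downarrow}(S\cap\beta)\subseteq\beta,\qquad |U\cup S|\le4s .$$
For each $k$ choose $c_k\in I_k\setminus\{a,b\}$, which exists because $|I_k|\ge3$. Let $F$ be the product, over the attributes $k\in U\cup S$ that are not fixed, of the factors
$$
\begin{cases}
f_k, & k\in U\text{ and }k\text{ is not hit},\\
x_{c_k}-\theta_{c_k}^\varnothing, & k\in U\text{ and }k\text{ is hit},\\
\theta_{c_k}^+-x_{c_k}, & k\in S\setminus\beta .
\end{cases}
$$
Then $\|F\|\lesssim1$, and every monomial of $F$ is admissible in the definition of $\Delta_T(p)$.

Let $\alpha\in[T]$. If $\alpha\cap S=\beta\cap S$, then $\alpha\supseteq U$. Every factor is at least $\delta$, so $F\langle\alpha\rangle\ge\delta^{4s}$.

If $\alpha\cap S\ne\beta\cap S$, we claim that $F\langle\alpha\rangle=0$. Note that no attribute on which $\alpha$ and $\beta$ differ is fixed. If $\alpha$ contains some $k\in S\setminus\beta$, the factor of $k$ vanishes. Otherwise $U\setminus\alpha$ is nonempty, and we take a minimal element $k$ of it. If $k$ is not hit, then $f_k\langle\alpha\rangle=0$. If $k$ is hit, then $P_k\subseteq U$, and minimality gives $P_k\subseteq\alpha$. Thus $k$ is in state $\varnothing$, and its factor again vanishes.

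Since $p\langle\alpha\rangle$ depends only on $\alpha\cap S$, Lemma 1 now gives
$$\big|\mathbb E[w_TpF]-Z\,p\langle\beta\rangle\big|\lesssim\varepsilon^2,\qquad Z=\sum_{\alpha\in[T],\ \alpha\cap S=\beta\cap S}\pi_\alpha\, w_T\langle\alpha\rangle F\langle\alpha\rangle .$$
The summation event contains $\beta$ and is determined by at most $s^2+2s=m$ attributes. By Assumption 2 its probability is at least $\gamma$, so $Z\gtrsim1$. Finally, (3) gives $|\mathbb E[w_TpF]|\lesssim\Delta_T(p)+\eta$. ∎

**Lemma 3.** *The three tests are correct in the following sense.*

1. *A pattern is declared possible exactly when $[T]\ne\varnothing$.*
2. *An item is declared constant exactly when it is constant on $[T]$.*
3. *Items $a,b$ are declared paired exactly when $(\theta_a,\theta_b)$ takes two values on $[T]$, one strictly larger than the other in both coordinates.*

*All estimated values have error at most $\varepsilon$.*

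*Proof.* If $[T]$ is empty, then $|\hat{\mathbb E}w_T|\lesssim\eta\le\lambda^2$. Otherwise $\mathbb P([T])\ge\gamma$, because $s(s+1)\le m$, and hence $\hat{\mathbb E}w_T\gtrsim1$. This proves part 1.

If the property in part 2 or 3 holds, round the true values to $\mathcal G$. The tested polynomials then have $\rho\le\eta$. By Lemma 2, $\Delta_T\lesssim\eta=\lambda\cdot\lambda\varepsilon$, so the test accepts.

Conversely, an accepted polynomial has $\rho\lesssim\lambda\varepsilon$, and hence $\rho\le\delta\varepsilon/4$. In part 2, all values of $\theta_a$ on $[T]$ are within $\varepsilon$ of $u$. They coincide by Assumption 1.

In part 3, let $(x,y)$ be a value of $(\theta_a,\theta_b)$ on $[T]$. At least one of $|x-u_0|$ and $|x-u_1|$ is at least $\delta/4$. In the first case, the first polynomial gives $|y-u_1'|\le\varepsilon$. Then $|y-u_0'|\ge\delta/4$, and the second polynomial gives $|x-u_1|\le\varepsilon$. In the second case, symmetrically, $(x,y)$ is within $\varepsilon$ of $(u_0,u_0')$. By Assumption 1 each of these two neighborhoods contains at most one value. Both contain one, because $\theta_a$ is not constant. ∎

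**Every node is valid.** We argue by induction. Suppose that $(P,I)$ is accepted. By condition (i) and Lemma 3, the profiles with the all-one pattern on $P$ split into two nonempty parts. All items of $I$ take their upper values on one part and their lower values on the other. By (ii), on every other attained pattern each item is constant and strictly below its upper value. Hence $\Gamma_j$ is the indicator of the upper part for every $j\in I$. This proves (V1) and (V2), with the same error bound $\varepsilon$ as for the earlier nodes.

**Every attribute is found.** Suppose that, at termination, $k$ is a minimal attribute for which no node has $\varphi_v=\alpha_k$. By (V1), all items of $I_k$ are unused. By minimality, each attribute of $P_k$ is represented by a node. Take these nodes as $P$ and take $I=I_k$. Conditions (i) and (ii) hold by Lemma 3, since $\delta-2\varepsilon\ge\delta/2$. Condition (iii) holds with $f_k,g_k$, by the derivative bounds used in Lemma 1. This contradicts termination.

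**Algorithm 2 is correct.** By Lemma 3, Step 1 keeps one node for each distinct function $\varphi_v$.

Suppose that a representative $\varphi_v$ is not an attribute. It depends on a set $W$ of at most $s$ attributes, all of which are represented. If $\alpha\cap W\subseteq\beta\cap W$, then
$$\varphi_v(\alpha)=\varphi_v(\alpha\cap\beta)\le\varphi_v(\beta).$$
So $v$ is redundant.

Now suppose that $\varphi_v=\alpha_k$. Let $\beta_1$ be the smallest permissible profile containing $k$, and let $\beta_0$ be the largest one not containing $k$. A nondecreasing binary function that equals 1 at $\beta_1$ and 0 at $\beta_0$ must be $\alpha_k$. Thus every other representative satisfies $\varphi_{v'}(\beta_1)\le\varphi_{v'}(\beta_0)$, whereas $\varphi_v(\beta_1)>\varphi_v(\beta_0)$. So $v$ is not redundant, and Step 2 returns exactly the $K$ attributes.

Step 3 is correct because, for $k\ne l$, the profile ${\downarrow}\{l\}$ contains $k$ exactly when $k\to l$. In Step 4 the required sets exist by Assumption 1, and any set that passes is correct by Lemma 3. Each $\hat\theta_j$ is therefore an explicit function of at most $s(s+1)$ attributes, with error at most $\varepsilon<\delta/4$. Step 5 then recovers all equalities and the sets $\mathcal K_j$.

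**Running time.** There are at most $J/3$ nodes. Each search examines at most $(J+1)^{r+s}$ choices. Each test examines at most $|\mathcal G|^4$ grid points and $(J+1)^{4rs}$ monomials. Algorithm 2 performs $J^{O(s)}$ further tests. The total is at most $N(BJ/\varepsilon)^C$ operations. ∎

## S2 Proof for Proposition 1

For an anchor $j$ and a state $\sigma$, put
$$\ell_{j,\sigma}=\frac{x_j-\theta_j^\sigma}{\theta_j^+-\theta_j^\sigma}.$$
This factor has norm at most $2/\delta$, equals 1 at $\boldsymbol\theta^+$, and vanishes at $\boldsymbol\theta^\sigma$.

(a) Assign a different item to each of the at most $2^d$ states, and let $f$ be the product of the corresponding factors. For $g$, assign two items to the state $\varnothing$ and one further item to each singleton state. This uses at most $d+2\le\max(3,2^d)\le n$ items.

(b) The multilinear polynomials in $n$ variables form a space of dimension $2^n$. The value and the $n$ partial derivatives at $\boldsymbol\theta^\varnothing$ are linearly independent functionals on this space. Any family of fewer than $2^n$ functionals annihilates some nonzero polynomial. Evaluation at a point outside the zero set of that polynomial, which is a null set, is independent of the family.

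Add the evaluations at $\boldsymbol\theta^+$ and at the nonempty states one at a time. There are at most $2^d$ of them, and $n+1+2^d\le2^n$ when $n\ge\max(3,d+1)$. By Fubini's theorem, all these functionals are independent for almost every parameter value. A single polynomial $f=g$ then solves (1).

(c) Let $a$ be pure and let $b$ be another anchor. Take $f=\ell_{a,\varnothing}$ and $g=\ell_{a,\varnothing}\ell_{b,\varnothing}$. ∎

## S3 Proof for Theorem 2

The idea is that a signed combination of non-masters can imitate a master, and that the imitation improves at each level of the hierarchy. In this section, $\|\cdot\|$ denotes the $\ell_1$ norm of a signed measure, and $\mathrm{Ber}(\boldsymbol\theta)$ is the product Bernoulli law with mean $\boldsymbol\theta$.

**The hierarchy.** Take a complete $d$-ary tree with a top attribute $o$ at height $H$. Each attribute $k$ at height $h\ge1$ has a set $P_k$ of $d$ direct prerequisites at height $h-1$, which we index by $[d]$. The tree has at most $2d^H-1$ attributes.

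Give each attribute $r$ anchors. At height 0 they are pure, with values $4/5$ and $4/5-\delta$. At all other heights they have common parameters $\boldsymbol\theta^+$ and $(\boldsymbol\theta^\sigma)_{\sigma\subseteq[d]}$, nonincreasing in $\sigma$. In each case of the theorem we will choose them so that
$$\mathrm{Ber}(\boldsymbol\theta^+)=\sum_{\sigma\subseteq[d]}a_\sigma\mathrm{Ber}(\boldsymbol\theta^\sigma),\qquad \tau:=\sum_{\sigma\ne\varnothing}|a_\sigma|\le3^{-d}.\tag{4}$$
Comparing total masses gives $\sum_\sigma a_\sigma=1$.

**Imitating mastery.** Let $\mathbf 1_k$ be the point mass at full mastery of the subtree ${\downarrow}\{k\}$. We define a signed measure $\mu_k$ on the permissible profiles of this subtree that lack $k$. At height 0 it is the point mass at $\alpha_k=0$. At greater heights it sets $\alpha_k=0$ and gives the subtrees of the parents the measure
$$\sum_{\sigma\subseteq P_k}a_\sigma\bigotimes_{l\in\sigma}\mu_l\otimes\bigotimes_{l\in P_k\setminus\sigma}\mathbf 1_l .$$
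By induction, $\mu_k$ has total mass 1 and $\|\mu_k\|\le1+\tau+2^d\tau\le2$.

Let $U_k$ and $V_k$ be the measures induced by $\mu_k$ and $\mathbf 1_k$ on the responses to the items of the subtree. Put $\omega_h=\|U_k-V_k\|$ for $k$ at height $h$. By (4),
$$U_k-V_k=\sum_{\sigma\ne\varnothing}a_\sigma\,\mathrm{Ber}(\boldsymbol\theta^\sigma)\otimes\Big(\bigotimes_{l\in\sigma}U_l-\bigotimes_{l\in\sigma}V_l\Big)\otimes\bigotimes_{l\in P_k\setminus\sigma}V_l .$$
Hence $\omega_h\le\tau\{(1+\omega_{h-1})^d-1\}$. We have $\omega_0\le2$, and $(1+x)^d-1\le3^dx$ on $[0,2]$ by convexity. It follows that
$$\omega_H\le2(3^d\tau)^H.\tag{5}$$

**A background distribution.** Select each attribute other than $o$ independently with probability $1/(H+1)$. Let $\nu$ be the law of the smallest permissible profile containing the selected attributes.

Consider a permissible assignment of values to at most $m$ attributes that does not set $\alpha_o=1$. It occurs whenever its mastered attributes are selected and no attribute at or above an unmastered one is selected. These two requirements concern disjoint sets, of sizes at most $m$ and $mH$. The probability of the assignment is therefore at least
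$$(H+1)^{-m}\Big(1-\frac1{H+1}\Big)^{mH}\ge(e(H+1))^{-m}=8\gamma .$$

**The two pairs.** Define
$$\pi_0=\tfrac14|\mu_o|+\big(1-\tfrac14\|\mu_o\|\big)\nu,\qquad \pi_1=\pi_0+\tfrac14(\mathbf 1_o-\mu_o).$$
Both are probability distributions that dominate $\nu/2$. Under $\pi_0$ nobody masters $o$, while $\pi_1$ gives mass $1/4$ to full mastery. Their response laws differ by $(V_o-U_o)/4$, so their total variation distance is $\omega_H/8$.

For the first pair, use $\pi_1$ on the whole tree and $\pi_0$ on the tree with $o$ deleted. In the latter model, the former anchors of $o$ remain as monotone items that depend on $P_o$.

For the second pair, add an attribute $*$ with $r$ pure anchors and mastery probability $1/2$. In one model the tree profile has law $\pi_1$, independently of $\alpha_*$. In the other it has law $\pi_1$ when $\alpha_*=1$ and law $\pi_0$ when $\alpha_*=0$. The second hierarchy has the single additional relation $*\to o$. The total variation distance is $\omega_H/16$.

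In all four models, a permissible assignment that sets $\alpha_o=1$ has probability at least $1/8$. Every other permissible assignment to at most $m$ attributes has probability at least $2\gamma$. So Assumption 2 holds.

Distinguishing two models requires their $N$-sample laws to be at total variation distance at least $1/3$. This distance is at most $N\omega_H/8$. Using (5), we obtain
$$N\ge2/\omega_H\ge(3^d\tau)^{-H}.\tag{6}$$
It remains to choose the item parameters.

**Case (a).** Put $n=2^d-1$, $b=2^{-d-1}$ and $\delta_0=b^n/(n3^d)$, and let $\delta\le\delta_0$. Give every anchor the parameters
$$\theta^+=\tfrac45,\qquad \theta^\sigma=\tfrac45-\delta-b\sum_{l\in\sigma}2^{l-1}.$$
These items are additive and satisfy Assumption 1.

As in the classical theory of binomial mixtures (Teicher, 1961), the law of $r$ independent responses with a common mean is a polynomial in that mean, of degree at most $r\le n$. Lagrange interpolation at the $n+1$ points $\theta^\sigma$ gives the identity in (4), with
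$$a_\sigma=\prod_{\sigma'\ne\sigma}\frac{\theta^+-\theta^{\sigma'}}{\theta^\sigma-\theta^{\sigma'}} .$$
For $\sigma\ne\varnothing$, one numerator equals $\delta$ and the others are at most 1. Each denominator is at least $b$ in absolute value. Hence $3^d\tau\le3^dn\delta b^{-n}=\delta/\delta_0\le1$, and (6) proves (a).

**Case (b).** First use $d$ anchors, with
$$\theta_i^+=\tfrac45,\qquad\theta_i^\sigma=\tfrac45-\xi-\tfrac12\,\mathbb I\{i\in\sigma\},\qquad i\in[d],$$
where $\xi>0$ is small. The $2^d$ laws $\mathrm{Ber}(\boldsymbol\theta^\sigma)$ form a tensor product basis of $\mathbb R^{2^d}$. The coefficients in (4) are
$$a_\sigma=(1+2\xi)^{d-|\sigma|}(-2\xi)^{|\sigma|}.$$
Choose $\xi$ so that $3^d\tau<1/L$.

Coordinates in a basis vary continuously with the basis and the vector, so this inequality holds on a neighborhood of the chosen parameters. That neighborhood contains a nonempty open set on which each item has distinct values, all below $\theta_i^+$ and strictly decreasing in $\sigma$.

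Now retain only $r$ of the anchors. The identity (4) survives marginalization, and the projection of an open set is open. Take $\delta$ to be the smallest gap between two values of a retained anchor. Then (6) proves (b).

**Case (c).** Partition $[d]$ into blocks $G_1,\dots,G_r$ of size $t$, and put
$$\theta_i^+=\tfrac45,\qquad\theta_i^\sigma=\tfrac45-\delta-\tfrac12\,\mathbb I\{\sigma\cap G_i\ne\varnothing\}.$$
Let $a_\sigma=\prod_{i=1}^ra(\sigma\cap G_i)$, where $a(\varnothing)=1+2\delta$ and $a(S)=2\delta(-1)^{|S|}$ for $S\ne\varnothing$. Within a block, the coefficients of the nonempty sets sum to $-2\delta$, and
$$(1+2\delta)\,\mathrm{Ber}(\tfrac45-\delta)-2\delta\,\mathrm{Ber}(\tfrac3{10}-\delta)=\mathrm{Ber}(\tfrac45).$$
This gives the identity in (4). Choose $\delta=\delta(r,t)$ so that $(1+2^{t+1}\delta)^r-1\le3^{-d}$. Then $\tau\le3^{-d}$ and $\omega_0\le2r\delta\le1/2$.

The recursion for $U_k$ factors over the blocks. Summing over the subsets of each block gives
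$$U_k=\bigotimes_{i=1}^r\Big[\mathrm{Ber}(\tfrac45)\otimes\bigotimes_{l\in G_i}V_l\;+\;2\delta\,\mathrm{Ber}(\tfrac3{10}-\delta)\otimes\bigotimes_{l\in G_i}(V_l-U_l)\Big].$$
The product of the first terms in the brackets is $V_k$. Whenever $\omega_{h-1}\le1$, convexity therefore gives
$$\omega_h\le(1+2\delta\,\omega_{h-1}^t)^r-1\le\{(1+2\delta)^r-1\}\,\omega_{h-1}^t\le\omega_{h-1}^t .$$
Hence $\omega_H\le2^{-t^H}$. By the first inequality in (6) and $d^H\ge K/2$,
$$\log_2N\ge t^H\ge(K/2)^{\log t/\log(rt)}.$$
This proves (c). ∎

## S4 Proof for Theorem 3

If $r\ge2^d$, Proposition 1(a) gives Assumption 3 with $\kappa=(2/\delta)^r$. Theorem 1 with $\varepsilon=1/2$ and $\zeta=1/3$ then gives the stated sample size and running time.

If $r<2^d$, apply Theorem 2(a) with $\delta=\delta_02^{-H}$. An estimator of $K$ distinguishes the first pair, so $N^*\ge2^{H^2}$. Each of $J$, $1/\delta$ and $1/\gamma$ is at most $e^{O(H)}$. Thus no polynomial in these quantities bounds $N^*$. ∎
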